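# On a Right-Angle Criterion for Local and Superlinear Convergence of Symmetric Secant Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric rank-two secant update is built from three vectors: the step, the residual of the secant equation, and a scale. Let $\theta$ and $\varphi$ be the angles that the scale makes with the step and with the residual. For equations whose Jacobian is symmetric, nonsingular and Hölder continuous at the solution, we prove local Q-superlinear convergence whenever $\sin\theta\le\beta\cos\varphi$ with a constant $\beta<1$. Thus $\theta$ need not tend to zero. The bound is sharp when indefinite Jacobians are admitted: a compact set of configurations with $0<\theta<\pi/2$ can be used freely alongside the Powell symmetric Broyden update, for all such equations, if and only if $\theta+\varphi<\pi/2$ throughout the set. We also consider convex combinations of that update and the symmetric rank-one update, with a weight depending only on the cosine $t$ of the angle between step and residual. They converge locally for all such equations if and only if the rank-one weight is $O(t^2)$.

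*AMS 2020 Mathematics Subject Classification.* 65H10, 90C53, 15A45.

*Key words and phrases.* Secant methods, local and superlinear convergence, angle conditions, saddle points, bounded deterioration, Schatten quasi-norms.

## §1. Introduction

We are concerned with the numerical solution of

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where the Jacobian of $F$ at the solution $x_*$ is symmetric and nonsingular. The main example is the search for a minimizer or a saddle point of a function with gradient $F$. A symmetric secant method replaces the Jacobian in Newton's method by a symmetric matrix $B_k$ and computes

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\Phi(s_k,r_k,v_k). \tag{1.2}$$

Here $y_k=F(x_{k+1})-F(x_k)$, the vector $r_k=y_k-B_ks_k=F(x_{k+1})$ is the *residual*, and

$$\Phi(s,r,v)\equiv\frac{rv^\top+vr^\top}{v^\top s}-\frac{s^\top r}{(v^\top s)^2}\,vv^\top .$$

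The method is determined by the *scale* $v_k$. The choice $v_k=s_k$ gives the Powell symmetric Broyden (PSB) update [11], and $v_k=r_k$ gives the symmetric rank-one (SR1) update.

The local theory of (1.2) goes back to Broyden, Dennis and Moré [2]; see also Dennis and Walker [6]. It requires the scale to approach the step, after weighting by a fixed matrix. Ogasawara [10] showed that only the angle $\theta_k$ between the two weighted vectors matters. His hypothesis is

$$\sin\theta_k\le K\sigma_k^q,\qquad \sigma_k\equiv\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}. \tag{1.3}$$

The left side of (1.3) does not depend on the length of any vector, but the right side involves the unknown distance to the solution.

Particular updates outside this theory have been treated by other means. For SR1, Conn, Gould and Toint [4] assume uniformly linearly independent steps, Khalfan, Byrd and Schnabel [8] assume bounded positive definite matrices, and Ye, Lin, Zhang and Chang [12] add a correction for strongly convex problems. Byrd and Nocedal [3] analyze BFGS by a potential made of a trace and a determinant, which needs positive definiteness. At saddle points, Yin, Zhang and Zhang [13] obtain superlinear convergence by combining BFGS with exact Newton corrections on the unstable subspace.

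This paper asks which conditions on *angles alone* guarantee local superlinear convergence. The answer involves a second angle, the angle $\varphi_k$ between the scale and the residual. We show that a term $\beta\cos\varphi_k$, with any constant $\beta<1$, may be added to the right side of (1.3). For $K=0$ this is a test that can be carried out with a few inner products. It is a uniform version of the inequality

$$\theta_k+\varphi_k<\pi/2 .$$

Conversely, take any one configuration of the three vectors that has $0<\theta<\pi/2$ and violates this inequality. If that configuration is allowed in addition to PSB updates, then local superlinear convergence fails at a saddle point of a smooth function of six variables. To our knowledge this criterion is new.

The convergence proof follows the bounded deterioration scheme of [2], but no matrix norm is monotone under all the updates in question. We use instead the sum of the $p$th powers of the singular values, with a small exponent $p$.

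Section 2 contains notation and assumptions. In Section 3 we prove the convergence theorem, and in Section 4 its converse. Section 5 treats convex combinations of PSB and SR1. It shows that the exponent two in the weight proposed by Bofill [1] for locating transition states is the least one that works for all equations of our class.

## §2. Notation, Known Inequalities and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For nonzero vectors, $\angle(a,b)\in[0,\pi/2]$ is the angle between the lines that they span. The *shape* of a triple $(s,r,v)$ of nonzero vectors is

$$(\theta,\varphi,\psi)\equiv\big(\angle(v,s),\ \angle(v,r),\ \angle(s,r)\big).$$

The matrix $\Phi(s,r,v)$ is symmetric, is linear in $r$, and maps $s$ to $r$. It is unchanged when $v$ is rescaled, or when $s$ and $r$ are rescaled together. If $E$ is symmetric and $v^\top u=1$, then

$$E-\Phi(u,Eu,v)=P^\top EP,\qquad P=I-uv^\top. \tag{2.1}$$

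A *weight* is any function $W:[0,1]\to[0,1]$ with $W(0)=0$. It defines the mixed update

$$U_W(s,r)\equiv(1-W(t))\,\Phi(s,r,s)+W(t)\,\frac{rr^\top}{r^\top s},\qquad t=\cos\psi, \tag{2.2}$$

where the last term is omitted if $t=0$. This update is of the form used in (1.2). Indeed, let $s=u$ be a unit vector and write $r=\alpha(u+z)$ with $z\perp u$ and $\alpha\ne0$. Then

$$\Phi(u,r,u+\nu z)=\alpha\big[(u+z)(u+z)^\top-(1-\nu)^2zz^\top\big].$$

The values $\nu=0$ and $\nu=1$ give PSB and SR1. Hence $U_W(u,r)=\Phi(u,r,v)$ for

$$v=u+\nu z=(1-\nu)u+\nu\frac{r}{r^\top u},\qquad \nu=1-\sqrt{1-W(t)}. \tag{2.3}$$

Let $\mu_1(X)\ge\dots\ge\mu_n(X)$ be the singular values of $X$. For $0<p\le1$ put $S_p(X)\equiv\sum_i\mu_i(X)^p$. Clearly $\|X\|^p\le S_p(X)\le\operatorname{rank}(X)\|X\|^p$. We use two known inequalities, valid for all square matrices $X,Y$ of the same order:

$$S_p(X+Y)\le S_p(X)+S_p(Y), \tag{2.4}$$

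$$S_p(XY)\le\sum_i\mu_i(X)^p\mu_i(Y)^p. \tag{2.5}$$

See McCarthy [9] for the first and Horn and Johnson [7, Theorem 3.3.14] for the second. For $0<p<1$ and positive semidefinite $H$, we also have

$$S_p(H)=\frac{p\sin\pi p}{\pi}\int_0^\infty\log\det(I+H/t)\;t^{p-1}\,dt. \tag{2.6}$$

This follows, one eigenvalue at a time, by integrating by parts and using $\int_0^\infty t^{p-1}(1+t)^{-1}dt=\pi/\sin\pi p$.

Our assumptions on $F$ are as follows.

(A1) $F$ is continuously differentiable on an open convex set $\Omega\subset\mathbb R^n$.

(A2) $F(x_*)=0$ for some $x_*\in\Omega$.

(A3) $F'(x_*)$ is symmetric and nonsingular.

(A4) $\|F'(x)-F'(x_*)\|\le\xi\|x-x_*\|^q$ near $x_*$, for some $\xi\ge0$ and $q\in(0,1]$.

They imply that, for $x$ and $x'$ near $x_*$,

$$\|F(x')-F(x)-F'(x_*)(x'-x)\|\le\xi\max\{\|x-x_*\|,\|x'-x_*\|\}^q\,\|x'-x\|. \tag{2.7}$$

Nothing is lost by using the same $q$ in (A4) and (1.3), since either exponent may be decreased.

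A *run* is a sequence generated by (1.2) from a symmetric $B_0$. It stops if $F(x_k)=0$. It *breaks down* if the equation $B_ks=-F(x_k)$ has no solution. It is *successful* if its iterates stay in $\Omega$, its matrices are nonsingular, and it either stops at $x_*$ or converges Q-superlinearly to $x_*$.

## §3. Superlinear Convergence under a Two-angle Condition

In view of (2.1) and (2.6), we first estimate the effect of an update on a determinant.

**Lemma 1.** *Let $H$ be positive semidefinite and let $t>0$. Let $u$ be a unit vector, $w\perp u$, $v=u+w$ and $P=I-uv^\top$. Put*

$$L=H(tI+H)^{-1},\qquad D(t)=\frac{\det(tI+P^\top HP)}{\det(tI+H)}.$$

*Then*

(a) $\quad D(t)-1\le\|w\|^2-v^\top Lv$,

(b) $\quad D(t)-1\le2|w^\top Lu|+\|w\|^2\,u^\top Lu$.

*Proof.* Write $\omega=\|w\|$, $a=u^\top Lu$, $b=w^\top Lu$ and $d=w^\top Lw$. We have $\det(tI+P^\top HP)=\det(tI+HPP^\top)$ and

$$PP^\top-I=(\omega^2-1)uu^\top-uw^\top-wu^\top.$$

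Therefore

$$\begin{aligned}
D(t)&=\det\big(I+L(PP^\top-I)\big)
=\det\left(I_2+\begin{pmatrix}\omega^2-1&-1\\-1&0\end{pmatrix}\begin{pmatrix}a&b\\b&d\end{pmatrix}\right)\\
&=1+(\omega^2-1)a-2b-(ad-b^2).
\end{aligned}$$

Since $L$ is positive semidefinite, $a\ge0$ and $ad\ge b^2$. This gives (b). Since $v^\top Lv=a+2b+d$, the same formula gives

$$1+\omega^2-v^\top Lv-D(t)=(1-a)(\omega^2-d)-b^2.$$

The right side is the Gram determinant of $u$ and $w$ for the positive semidefinite matrix $I-L$. This proves (a). □

For the rest of the section we fix $\beta\in[0,1)$ and set

$$\tau=1-\beta,\qquad p=\frac{\tau^2}{15},\qquad \kappa=\frac{\tau^{1+p}\sin\pi p}{18\pi}.$$

The next lemma is the main estimate. Its hypothesis says that the triple $(u,Eu,v)$ satisfies $\sin\theta\le\beta\cos\varphi$.

**Lemma 2.** *Let $u,w,v$ and $P$ be as in Lemma 1. Let $E$ be symmetric with $Eu\ne0$, and suppose that*

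$$\|w\|\,\|Eu\|\le\beta\,|v^\top Eu|. \tag{3.1}$$

*Then*

$$S_p(P^\top EP)\le S_p(E)-\kappa\,\frac{\|Eu\|^2}{\|E\|^{2-p}}. \tag{3.2}$$

*Proof.* Let $H=(E^2)^{1/2}$, and write $E=H^{1/2}JH^{1/2}$ with $J$ orthogonal. Applying (2.5) to $P^\top H^{1/2}$ and $JH^{1/2}P$ gives

$$S_p(P^\top EP)\le S_p(P^\top HP),\qquad\text{while}\qquad S_p(E)=S_p(H). \tag{3.3}$$

Put $\omega=\|w\|$ and $\rho=\|Eu\|=\|Hu\|$. Both sides of (3.2) are homogeneous of degree $p$ in $E$, so we may normalize $E$ by

$$u^\top Hu=\rho^2.$$

Since $u^\top Hu\le\rho$ and $\rho^2\le\|E\|\,u^\top Hu$, it follows that $\rho\le1\le\|E\|$.

Let $L$ and $D(t)$ be as in Lemma 1. Use coordinates in an orthonormal eigenbasis of $E$, with eigenvalues $\lambda_i$. For any vector $z$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_i|\lambda_iz_iu_i|\Big)^2\le\sum_i\frac{|\lambda_i|z_i^2}{t+|\lambda_i|}\ \sum_i|\lambda_i|(t+|\lambda_i|)u_i^2=(z^\top Lz)(1+t)\rho^2.$$

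We apply this to $z=v$, using (3.1), and then to $z=u$. With $V=v^\top Lv$, the results are

$$\omega^2\le\beta^2(1+t)V,\qquad \rho^2\le(1+t)\,u^\top Lu. \tag{3.4}$$

Set $m=\max\{\omega,\rho/3\}$.

Suppose first that $t\le\tau$. Then $\beta^2(1+t)\le\beta^2(2-\beta)\le\beta$, so that $\omega^2\le\beta V$. Since $u=v-w$ and $\|L\|\le1$,

$$(u^\top Lu)^{1/2}\le V^{1/2}+\omega\le2V^{1/2}.$$

By (3.4) we get $\rho^2\le8V$, and hence $m^2\le V$. Lemma 1(a) now yields

$$D(t)-1\le-\tau V\le-\tau m^2\qquad(0<t\le\tau). \tag{3.5}$$

For larger $t$ we use $\|Lu\|\le\rho/t$ and $u^\top Lu\le\rho^2/t\le1/t$. Lemma 1(b) yields

$$D(t)-1\le\frac{2\omega\rho+\omega^2}{t}\le\frac{7m^2}{t}. \tag{3.6}$$

From $\log D\le D-1$, (3.5) and (3.6), we obtain

$$\int_0^\infty\log D(t)\;t^{p-1}dt\le-\frac{m^2\tau^{1+p}}{p}+\frac{7m^2\tau^{p-1}}{1-p}\le-\frac{m^2\tau^{1+p}}{2p}.$$

The last step uses $7/(1-p)\le15/2=\tau^2/(2p)$. By (2.6) and $m^2\ge\rho^2/9$, we conclude that $S_p(P^\top HP)\le S_p(H)-\kappa\rho^2$. Together with (3.3) and $\|E\|\ge1$, this proves (3.2). □

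**Remark 1.** If $\beta\ge3/\sqrt{10}$, no norm on the symmetric $2\times2$ matrices is nonincreasing under all updates satisfying (3.1). Suppose there were one. By averaging, we could make it invariant under orthogonal similarity, and we could normalize it to be $1$ at $\operatorname{diag}(1,0)$. It would then be at most $S_1$. Now take

$$E=\begin{pmatrix}1&3\\3&0\end{pmatrix},\qquad u=\begin{pmatrix}1\\0\end{pmatrix},\qquad v=\begin{pmatrix}1\\3\end{pmatrix}.$$

Then (3.1) holds and $P^\top EP=\operatorname{diag}(0,-9)$ has norm $9$, whereas $S_1(E)=\sqrt{37}$.

We now allow errors in the secant data and in the angle condition. This gives a bounded deterioration inequality.

**Theorem 1.** *Let $A$ and $B$ be symmetric. Let $s$, $r=y-Bs$ and $v$ be nonzero vectors whose shape satisfies*

$$\sin\theta\le\beta\cos\varphi+\eta,\qquad 0\le\eta\le\tau/2.$$

*Then $B_+=B+\Phi(s,r,v)$ is well-defined. With $\epsilon=\|y-As\|/\|s\|$ and $\rho=\|r\|/\|s\|$, it satisfies*

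$$S_p(B_+-A)\le(1+C\eta^p)\,S_p(B-A)+C\epsilon^p-\frac{\kappa\rho^2}{(\|B-A\|+3\epsilon)^{2-p}}, \tag{3.7}$$

*where $C$ depends only on $\beta$.*

*Proof.* We may assume that $s=u$ is a unit vector. Since $\sin\theta\le(1+\beta)/2<1$, we can rescale $v$ so that $v=u+w$ with $w\perp u$. Then $\|v\|=1/\cos\theta\le C_1$, where $C_1$ depends only on $\beta$. Multiplying the hypothesis by $\|v\|$ gives

$$\|w\|\le\beta|v^\top r|/\rho+C_1\eta.$$

Put $\ell=C_1\eta/\tau$. Let $w'=0$ if $\|w\|\le\ell$, and $w'=(1-\ell/\|w\|)w$ otherwise. Let $v'=u+w'$. Then $\|v-v'\|\le\ell$ and

$$\|w'\|\le\beta|v'^\top r|/\rho. \tag{3.8}$$

This is obvious in the first case. In the second it follows from $\beta\ell+C_1\eta-\ell=0$.

Next let $G=\Phi(u,y-Au,u)$ and $E=B-A-G$. The matrix $G$ has rank at most two and norm at most $3\epsilon$, so $S_p(G)\le6\epsilon^p$. Moreover $Eu=-r$. By (2.1), with $P=I-uv'^\top$,

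$$B_+-A=P^\top EP+G+R,\qquad R=\Phi(u,r,v)-\Phi(u,r,v').$$

The range of $R$ lies in the span of $r,u,w$, and $\|R\|\le2(1+C_1)\ell\rho$. Since $\rho^p\le S_p(E)$, we have $S_p(R)\le C_2\eta^pS_p(E)$ with $C_2$ depending only on $\beta$. By (3.8), Lemma 2 applies to $E$ and $v'$. Using (2.4), we get

$$S_p(B_+-A)\le(1+C_2\eta^p)S_p(E)+6\epsilon^p-\kappa\rho^2/\|E\|^{2-p}.$$

Finally, $S_p(E)\le S_p(B-A)+6\epsilon^p$ and $\|E\|\le\|B-A\|+3\epsilon$. Hence (3.7) holds with $C=6(2+C_2)$. □

The convergence theorem follows by the induction of Broyden, Dennis and Moré [2], with $S_p$ in place of a norm.

**Theorem 2.** *Suppose that $F$ satisfies* (A1)–(A4). *Let $M$ be a nonsingular matrix, $\beta\in[0,1)$ and $K\ge0$. Then there exist $\varepsilon,\delta>0$ with the following property. Let $\|x_0-x_*\|<\varepsilon$, let $B_0$ be symmetric with $\|B_0-F'(x_*)\|<\delta$, and let the nonzero scales be chosen in any way such that*

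$$\sin\angle(Mv_k,M^{-\top}s_k)\le\beta\cos\angle(Mv_k,Mr_k)+K\sigma_k^q. \tag{3.9}$$

*Then the run is well-defined and successful, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. If the run does not stop, then*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty. \tag{3.10}$$

*Proof.* We have $M\Phi(s,r,v)M^\top=\Phi(M^{-\top}s,Mr,Mv)$. Thus $M^{-\top}x_k$ and $MB_kM^\top$ form a run for the map $x\mapsto MF(M^\top x)$, with scales $Mv_k$. This change of variables affects only the constants, so we may assume $M=I$.

Put $A=F'(x_*)$, $\gamma=\|A^{-1}\|$, $\Delta=1/(8\gamma)$, $e_k=x_k-x_*$ and $E_k=B_k-A$. Choose $\delta$ with $n\delta^p\le\Delta^p/2$. Choose $\varepsilon$ so small that the ball of radius $\varepsilon$ about $x_*$ lies in $\Omega$, that (2.7) holds in it, and that

$$\xi\varepsilon^q\le\Delta,\qquad K\varepsilon^q\le\tau/2,\qquad \sum_{k=0}^\infty b_k\le\frac{\Delta^p}{2},$$

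where $b_k=C(\Delta^pK^p+\xi^p)(2^{-k}\varepsilon)^{pq}$. By (2.7), in this ball we have

$$\|F(x)\|\ge\|x-x_*\|/(2\gamma). \tag{3.11}$$

In particular, a run in the ball can stop only at $x_*$.

We claim that $\|e_k\|<2^{-k}\varepsilon$ and $S_p(E_k)\le\Delta^p$ as long as the run continues. This is true for $k=0$. Assume it up to $k$. Then $\|E_k\|\le\Delta$, so $B_k$ is nonsingular and $\|B_k^{-1}\|\le2\gamma$. From

$$e_{k+1}=B_k^{-1}\big[E_ke_k-(F(x_k)-Ae_k)\big]$$

we get $\|e_{k+1}\|\le4\gamma\Delta\|e_k\|=\|e_k\|/2$, and so $\sigma_k=\|e_k\|$. If $r_k\ne0$, Theorem 1 applies with $\eta=K\sigma_k^q$ and $\epsilon\le\xi\sigma_k^q\le\Delta$. It gives

$$S_p(E_{k+1})\le S_p(E_k)+b_k-\kappa(4\Delta)^{p-2}\,\frac{\|r_k\|^2}{\|s_k\|^2}. \tag{3.12}$$

Summing (3.12) over the indices up to $k$ shows that $S_p(E_{k+1})\le\Delta^p$. The claim follows.

For an infinite run, the same summation shows that $\sum\|r_k\|^2/\|s_k\|^2<\infty$. By (3.11) and $\|s_k\|\le\frac32\|e_k\|$, we have

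$$\frac{\|r_k\|}{\|s_k\|}\ge\frac{\|e_{k+1}\|}{3\gamma\|e_k\|}.$$

This proves (3.10), and hence Q-superlinear convergence. □

**Remark 2.** For $\beta=0$, Theorem 2 gives Theorem 4 of Ogasawara [10] with the usual choice of $y_k$. For $K=0$ and $M=I$, it gives a safeguard for any formula for the scale: accept the proposed scale if $\sin\theta_k\le\beta\cos\varphi_k$, and take $v_k=s_k$ otherwise. When the proposed scale is $r_k$, the test becomes the familiar SR1 test $|r_k^\top s_k|\ge\sqrt{1-\beta^2}\,\|r_k\|\|s_k\|$.

## §4. Failure of Superlinear Convergence at and beyond a Right Angle

In this section we show that the condition of Section 3 is sharp. It is not enough to find updates that increase the error of the matrix, because the steps of (1.2) are not at our disposal. We therefore show first that an arbitrary sequence of updates in $\mathbb R^3$ can be placed at the even steps of a run in $\mathbb R^6$. As in other counterexamples for secant methods, for example that of Dai [5], we prescribe the run and then fit a function to it.

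Write vectors of $\mathbb R^6$ as pairs of vectors of $\mathbb R^3$. For a symmetric $3\times3$ matrix $X$, put

$$A=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad B(X)=\begin{pmatrix}X&I\\I&0\end{pmatrix}.$$

Then $A^2=I$, and $B(X)$ is always nonsingular.

A *chain* of length $N\le\infty$ consists of symmetric $3\times3$ matrices $X_j$ and vectors $u_j,c_j\in\mathbb R^3$ such that, for $0\le j<N$,

$$\|u_j\|=c_j^\top u_j=1,\qquad X_ju_j\ne0,\qquad X_{j+1}=X_j-\Phi(u_j,X_ju_j,c_j).$$

Multiplying all the $X_j$ by a positive number gives another chain.

**Lemma 3.** *Let $W$ be a weight with $W(t)\le\Gamma t$ for some constant $\Gamma$. Let a sequence of chains be given whose initial matrices tend to zero. For each finite chain, let a unit vector $d\in\mathbb R^6$ with $(B(X_N)-A)d\ne0$ be given. If some chain is infinite, assume $W\equiv0$.*

*Then there is a $C^\infty$ function $g$ on $\mathbb R^6$, with all derivatives zero at the origin, such that $F(x)=Ax+\nabla g(x)$ has one run for each chain with the following properties.*

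(a) *For $j<N$, step $2j+1$ uses the update $U_W$, and for some $\tau_j>0$*

$$s_{2j}=\tau_j(u_j,0),\qquad r_{2j}=-\tau_j(X_ju_j,0),\qquad v_{2j}=(c_j,0).$$

(b) *If $N<\infty$, then $B_{2N}=B(X_N)$, $s_{2N}$ is a positive multiple of $d$, and $r_{2N}=(A-B_{2N})s_{2N}$. If $N=\infty$, then $x_k\to0$.*

(c) *Along the sequence of runs, $(x_0,B_0)\to(0,A)$.*

*Proof.* Consider one chain. Put $d_j=(u_j,0)$ for $j<N$, and $d_N=d$ if $N$ is finite. Put

$$\overline B_j=B(X_j),\qquad h_j=(\overline B_j-A)d_j,\qquad a_j=-A\overline B_jd_j,\qquad b_j=-Ah_j=a_j+d_j.$$

The points $a_j$ and $b_j$ are nonzero and distinct. For $j<N$ we have $b_j=-(0,X_ju_j)$, and therefore

$$\overline B_{j+1}b_j=Ab_j=-h_j. \tag{4.1}$$

*Construction of the matrices and steps.* Given numbers $\tau_j>0$ and symmetric matrices $Z_j$, define

$$B_{2j}=\overline B_j+Z_j,\qquad s_{2j}=\tau_jd_j,\qquad F_{2j}=-B_{2j}s_{2j},\qquad F_{2j+1}=-\tau_jh_j,$$

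and, for $j<N$,

$$B_{2j+1}=\overline B_{j+1}+Z_j,\qquad s_{2j+1}=B_{2j+2}^{-1}(F_{2j+2}-F_{2j+1}).$$

We require that

$$Z_j=Z_{j+1}-U_W(s_{2j+1},F_{2j+2})\qquad(j<N). \tag{4.2}$$

The right side depends only on $Z_{j+1}$, $\tau_j$ and $\tau_{j+1}$, so this is a backward recursion. If it holds, then

$$B_{2j+1}=B_{2j}+\Phi\big(s_{2j},F_{2j+1},(c_j,0)\big),\qquad B_{2j+2}=B_{2j+1}+U_W(s_{2j+1},F_{2j+2}).$$

Multiplying the second equation by $s_{2j+1}$ shows that $B_ks_k=-F_k$ for odd $k$ as well as for even $k$. It remains to solve (4.2) and to make the $F_k$ the values of a function at the iterates.

Let $\epsilon_k=As_k-(F_{k+1}-F_k)$. Then

$$\epsilon_{2j}=-\tau_jZ_jd_j,\qquad \epsilon_{2j+1}=(A-B_{2j+2})s_{2j+1}.$$

Fix $\tau_j$ and let $(\tau_{j+1},Z_{j+1})\to0$. Then $F_{2j+2}\to0$. By (4.1), $s_{2j+1}\to-\tau_jb_j\ne0$ and $\epsilon_{2j+1}\to0$. Since $\|U_W(s,r)\|\le(3+\Gamma)\|r\|/\|s\|$, the right side of (4.2) also tends to zero.

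Put $\zeta_j=e^{-1/\tau_j}$. It follows that the three conditions below hold whenever $\tau_j$ is small enough, depending on the chain and on $\tau_{j-1}$.

(i) The matrices $\overline B_j+Z$ and, if $j<N$, $\overline B_{j+1}+Z$ are nonsingular for $\|Z\|\le\zeta_j$.

(ii) The closed balls of radius $\tau_j^2+5\zeta_j$ about $\tau_ja_j$ and $\tau_jb_j$ are disjoint and lie in the shell $\tau_j^2<\|x\|<\tau_j^{1/2}$. In particular $\tau_j<1$.

(iii) If $j\ge1$, then $\zeta_j\le\zeta_{j-1}/2$. Moreover, $\|Z_j\|\le\zeta_j$ implies that $s_{2j-1}\ne0$, that $\|\epsilon_{2j-1}\|\le\zeta_{j-1}$, and that (4.2) gives $\|Z_{j-1}\|\le\zeta_{j-1}$.

List all pairs (chain, index) in one sequence, so that the indices of each chain occur in increasing order. Choose the numbers $\tau_j$ in that order, subject to (i)–(iii), each less than the fourth power of the number chosen just before it. The shells in (ii) are then pairwise disjoint and shrink to the origin.

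For a finite chain, solve (4.2) from $Z_N=0$. By (iii), $\|Z_j\|\le\zeta_j$ for all $j$. For an infinite chain, solve it from $Z_J=0$, let $J\to\infty$, and take a diagonal subsequence. Since $W\equiv0$ in this case, the recursion is continuous. Hence the limit solves (4.2), again with $\|Z_j\|\le\zeta_j$.

*Construction of the function.* Define

$$g_k=\sum_{l\ge k}\epsilon_l,\qquad x_k=A(F_k-g_k),$$

where for a finite chain the sum ends at $l=2N$ and $k\le2N+1$. Then $x_{k+1}-x_k=s_k$. For $k\in\{2j,2j+1\}$, condition (iii) gives $\|g_k\|\le4\zeta_j$. Consequently

$$\|x_{2j}-\tau_ja_j\|\le5\zeta_j,\qquad\|x_{2j+1}-\tau_jb_j\|\le5\zeta_j.$$

Let $\chi$ be a $C^\infty$ function supported in the unit ball and equal to $1$ near the origin. Set

$$g(x)=\sum g_k^\top(x-x_k)\,\chi\big((x-x_k)/\tau_j^2\big),\qquad j=\lfloor k/2\rfloor,$$

where the sum is over all points of all runs. By (ii), the terms have disjoint supports.

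On the shell belonging to $\tau_j$, the derivatives of $g$ of order $m$ are bounded by $C_m\tau_j^{-2m}e^{-1/\tau_j}$, where $C_m$ depends only on $m$ and $\chi$. Since $\|x\|>\tau_j^2$ there, every derivative decays faster than any power of $\|x\|$. Thus $g$ is $C^\infty$, and all its derivatives vanish at the origin.

Finally, $F(x_k)=Ax_k+g_k=F_k$. The sequences constructed are therefore runs for $F$, with $r_k=F_{k+1}$, and (a)–(c) hold. □

The map $F$ of Lemma 3 satisfies (A1)–(A4) with $x_*=0$ and $F'(x_*)=A$. The next lemma turns growth along chains into breakdown.

**Lemma 4.** *Let $W$ be a weight with $W(t)\le\Gamma t$. Let a sequence of finite chains be given with $\|X_N\|/\|X_0\|\to\infty$. Then there is a map $F$ as in Lemma 3, with runs that start arbitrarily close to $(0,A)$ and break down. Each update in these runs either is $U_W$, or has its step, residual and scale parallel to $(u_j,0)$, $(X_ju_j,0)$ and $(c_j,0)$ for some $j$.*

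*Proof.* Fix $\alpha_0\in(0,\pi/2)$ so small that $W_0=W(\sin\alpha_0)<1$. Rescale each chain so that

$$2(1-W_0)\,\|X_N\|\cos^3\alpha_0\sin\alpha_0=1. \tag{4.3}$$

The initial matrices then tend to zero.

Let $\lambda$ be an eigenvalue of $X_N$ with $|\lambda|=\|X_N\|$, and let $z$ be a unit eigenvector. The plane spanned by $(z,0)$ and $(0,z)$ is invariant under $A$ and $B(X_N)$. In this basis of the plane,

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B(X_N)-A=\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}.$$

Let $\alpha=\pm\alpha_0$ have the sign of $\lambda$. In the same basis, put $d=(\sin\alpha,\cos\alpha)^\top$ and $m=(\cos\alpha,-\sin\alpha)^\top$. Apply Lemma 3, and use $U_W$ at step $2N$.

The residual $r_{2N}$ is a nonzero multiple of the first basis vector, so $\cos\psi=\sin\alpha_0$, and the update acts within the plane. There the PSB update would leave the error $\lambda\cos^2\alpha\,mm^\top$, and the SR1 update would leave no error. Hence, on the plane,

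$$B_{2N+1}=A+(1-W_0)\lambda\cos^2\alpha\;mm^\top.$$

Since $m^\top Am=-2\sin\alpha\cos\alpha$, equation (4.3) gives $B_{2N+1}Am=0$. The vector $Am=(-\sin\alpha,\cos\alpha)^\top$ is not orthogonal to $F(x_{2N+1})=r_{2N}$. As $B_{2N+1}$ is symmetric, the run breaks down. □

We construct chains in the set $\mathcal X$ of symmetric $3\times3$ matrices with one positive, one negative and one zero eigenvalue. For $X\in\mathcal X$, let $\Pi(X)$ be the absolute value of the product of the two nonzero eigenvalues. Note that $\|X\|\ge\Pi(X)^{1/2}$ and $\|X\|\ge|\operatorname{tr}X|$.

**Lemma 5.** *Let $X\in\mathcal X$, and let $z_0$ be a unit vector with $Xz_0=0$.*

(a) *If $z\perp z_0$ is a unit vector, then $\|Xz\|^2=(\operatorname{tr}X)\,z^\top Xz+\Pi(X)$.*

(b) *If $\|u\|=c^\top u=1$ and $c^\top z_0\ne0$, then $X_+=X-\Phi(u,Xu,c)$ lies in $\mathcal X$, and*

$$\Pi(X_+)=(c^\top z_0)^2\,\Pi(X).$$

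*Proof.* Part (a) follows from the Cayley–Hamilton theorem on the plane $z_0^\perp$.

For (b), we have $X_+=P^\top XP$ with $P=I-uc^\top$, so $X_+u=0$. The adjugate matrices of $P$ and $X$ are $uc^\top$ and $-\Pi(X)z_0z_0^\top$. Hence

$$\operatorname{adj}X_+=-\Pi(X)(c^\top z_0)^2\,uu^\top.$$

The trace of this matrix is the product of the two remaining eigenvalues of $X_+$. □

Let $\mathcal T$ be a set of shapes with $0<\theta<\pi/2$. A *$\mathcal T$-run* is a run in which, at each step, either $v_k=s_k$ or the shape of $(s_k,r_k,v_k)$ belongs to $\mathcal T$. The first alternative ensures that some scale is available whatever the angle $\psi_k$ may be. We call $\mathcal T$ *safe* if, for every $n$ and every $F$ satisfying (A1)–(A4), all $\mathcal T$-runs starting sufficiently close to $(x_*,F'(x_*))$ are successful.

**Theorem 3.** *A compact set $\mathcal T$ of shapes with $0<\theta<\pi/2$ is safe if and only if*

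$$\theta+\varphi<\pi/2\qquad\text{for all }(\theta,\varphi,\psi)\in\mathcal T.$$

*More precisely, let $\mathcal T$ consist of one such shape with $\theta+\varphi\ge\pi/2$. Then there is a $C^\infty$ gradient map $F$ on $\mathbb R^6$, satisfying* (A1)–(A4), *with $\mathcal T$-runs that start arbitrarily close to $(x_*,F'(x_*))$ and behave as follows.*

(a) *If $\theta+\varphi>\pi/2$ or $\psi=\pi/2$, they break down.*

(b) *If $\theta+\varphi=\pi/2$ and $\psi<\pi/2$, they converge to $x_*$, but not Q-superlinearly.*

*Proof.* If $\theta+\varphi<\pi/2$ on the compact set $\mathcal T$, then $\sin\theta/\cos\varphi$ is bounded there by some $\beta<1$. A PSB step has $\theta=0$. Hence Theorem 2, with $M=I$ and $K=0$, shows that $\mathcal T$ is safe.

It remains to prove (a) and (b). We take $W\equiv0$ in Lemmas 3 and 4, and start from $X_0=\operatorname{diag}(1,-1,0)$. Put

$$\Lambda=\frac{\sin\varphi}{\cos\theta}\ge1.$$

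Equality holds exactly when $\theta+\varphi=\pi/2$.

*Case 1: $\Lambda>1$ or $\psi<\pi/2$.* Choose a triple $(\bar u,\bar r,\bar c)$ in $\mathbb R^3$ of the given shape, with $\|\bar u\|=\bar c^\top\bar u=1$. Let $\bar z_0$ be a unit vector along the orthogonal projection of $\bar c$ onto $\bar r^\perp$. Then

$$|\bar c^\top\bar z_0|=\|\bar c\|\sin\varphi=\Lambda.$$

If $\bar z_0=\pm\bar u$, we would have $\Lambda=1$ and $\psi=\pi/2$, which is excluded. Thus, with a suitable sign of $\bar z_0$,

$$\bar u=\cos\gamma\,\bar z_0+\sin\gamma\,\bar z,\qquad 0<\gamma\le\pi/2,$$

where $\bar z$ is a unit vector orthogonal to $\bar z_0$. Both $\bar z$ and $\bar r$ lie in the plane $\bar z_0^\perp$.

Now let $X\in\mathcal X$ have the unit null vector $z_0$. Move a unit vector $z$ in $z_0^\perp$, starting at an eigenvector for an eigenvalue of largest modulus, until $z^\top Xz$ first vanishes. Along the way $(\operatorname{tr}X)z^\top Xz\ge0$, and $\angle(z,Xz)$ passes continuously from $0$ to $\pi/2$. By Lemma 5(a), we can therefore choose $z$ with

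$$\angle(z,Xz)=\angle(\bar z,\bar r),\qquad\|Xz\|^2\ge\Pi(X).$$

There is then an orthogonal matrix $Q$ with $Q\bar z_0=z_0$, $Q\bar z=z$, and $Q\bar r$ parallel to $Xz$. Put $u=Q\bar u$ and $c=Q\bar c$. Since $Xu=\sin\gamma\,Xz$, the triple $(u,Xu,c)$ has the given shape. Also $|c^\top z_0|=\Lambda$.

Repeating this construction and using Lemma 5(b), we obtain an infinite chain of the given shape with

$$\Pi(X_j)=\Lambda^{2j},\qquad\|X_ju_j\|\ge\Lambda^j\sin\gamma.$$

If $\Lambda>1$, then $\|X_j\|\to\infty$. Lemma 4, applied to the initial segments of the chain, gives breakdown.

If $\Lambda=1$, apply Lemma 3 to the chains $\{X_j/i\}_j$ for $i=1,2,\dots$. The $i$th run converges to the origin and satisfies

$$\|F(x_{2j+1})\|/\|s_{2j}\|\ge(\sin\gamma)/i\qquad\text{for all }j.$$

Q-superlinear convergence would force $\|F(x_{k+1})\|/\|s_k\|\to0$, because $\|F(x_{k+1})\|=O(\|x_{k+1}\|)$ and $\|s_k\|/\|x_k\|$ would tend to $1$. This proves (b).

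*Case 2: $\Lambda=1$ and $\psi=\pi/2$.* Given $X_j\in\mathcal X$ with unit null vector $z_0$, choose a unit vector $z\perp z_0$ with $z^\top X_jz=0$. Let $\sin\gamma_j=1/(j+2)$, and put

$$u_j=\cos\gamma_j\,z_0+\sin\gamma_j\,z,\qquad c_j=u_j-\tan\theta\,\frac{X_ju_j}{\|X_ju_j\|}.$$

Since $X_ju_j\perp u_j$, the triple $(u_j,X_ju_j,c_j)$ has the required shape $(\theta,\pi/2-\theta,\pi/2)$. We have $c_j^\top z_0=\cos\gamma_j$, so Lemma 5 gives

$$\Pi(X_j)\ge\prod_{l\ge2}(1-l^{-2})=\tfrac12,\qquad\|X_ju_j\|=\frac{\Pi(X_j)^{1/2}}{j+2}.$$

On the other hand,

$$\operatorname{tr}X_{j+1}-\operatorname{tr}X_j=-2c_j^\top X_ju_j=2\tan\theta\,\|X_ju_j\|.$$

The sum of these increments diverges. Thus $\|X_j\|\to\infty$, and Lemma 4 again gives breakdown. □

**Remark 3.** Theorem 3 shows that $\beta=1$ cannot be allowed in Theorem 2.

**Remark 4.** Suppose that we wish to restrict $\theta$ in terms of $\psi$ only. The condition

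$$\theta\le\lambda\,(\pi/2-\psi),$$

with a constant $\lambda\ge0$, guarantees local Q-superlinear convergence for all $F$ satisfying (A1)–(A4) if and only if $\lambda<1/2$.

Indeed, let $\lambda<1/2$ and put $x=\pi/2-\psi$. If $x=0$, then $\theta=0$. Otherwise $\varphi\le\theta+\psi$ gives

$$\frac{\sin\theta}{\cos\varphi}\le\frac{\sin\lambda x}{\sin(1-\lambda)x}.$$

The right side extends to a continuous function on $[0,\pi/2]$ with values less than $1$, so Theorem 2 applies. If $\lambda\ge1/2$, the condition admits the coplanar shape $(\pi/8,3\pi/8,\pi/4)$, to which Theorem 3(b) applies.

## §5. Superlinear Convergence of Mixed PSB–SR1 Methods

For $\psi<\pi/2$, the scale (2.3) lies between the step and the residual, so that $\theta+\varphi=\psi$. The mixed updates therefore approach the boundary of the safe region as $\psi\to\pi/2$, and Theorem 3 does not decide their behavior. The following theorem does.

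**Theorem 4.** *Let $W$ be any weight, and consider the method $B_{k+1}=B_k+U_W(s_k,r_k)$.*

(a) *If $\sup_{t>0}W(t)/t^2<\infty$, then for every $F$ satisfying* (A1)–(A4), *all runs starting sufficiently close to $(x_*,F'(x_*))$ are successful.*

(b) *Otherwise there is a $C^\infty$ gradient map $F$ in at most six variables, satisfying* (A1)–(A4), *with runs that start arbitrarily close to $(x_*,F'(x_*))$ and break down.*

*Proof.* (a) Let $W(t)\le C_Wt^2$ with $C_W>0$. We verify (3.9) with $M=I$ and $K=0$. There is nothing to check if $\theta=0$. Otherwise $0<\psi<\pi/2$, and in (2.3) we have $\|z\|=\tan\psi$ and

$$0<\nu\le W(\cos\psi)\le\min\{1,\,C_W\cos^2\psi\}.$$

Hence

$$\frac{\cos\varphi}{\sin\theta}=\frac{|v^\top r|}{\|r\|\,\|\nu z\|}=\sin\psi+\frac{\cos^2\psi}{\nu\sin\psi}.$$

The square of this quantity is at least

$$\sin^2\psi+\frac{2\cos^2\psi}{\nu}\ge1+\frac{\cos^2\psi}{\nu}\ge1+\frac1{C_W}.$$

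Theorem 2 applies with $\beta=\sqrt{C_W/(1+C_W)}$.

(b) Suppose first that $W(t)/t$ is unbounded. Then

$$\epsilon=\frac{t}{W(t)(1-t^2)}$$

tends to zero along a sequence $t\to0$. Take $F(x)=x$ on $\mathbb R^2$, and

$$B_0=I+\epsilon\begin{pmatrix}t&\sqrt{1-t^2}\\\sqrt{1-t^2}&0\end{pmatrix},\qquad x_0=-\epsilon B_0\begin{pmatrix}1\\0\end{pmatrix}.$$

The first step has $\cos\psi=t$. The PSB update would give $I$, and the SR1 update would give $\operatorname{diag}(1,\,1-\epsilon(1-t^2)/t)$. Hence $B_1=\operatorname{diag}(1,0)$. The second component of $F(x_1)$ is nonzero, so the run breaks down.

Suppose next that $W(t)\le\Gamma t$ for all $t$. By Lemma 4, it suffices to find chains that use the update $U_W$ and have $\|X_N\|/\|X_0\|$ arbitrarily large.

Choose $t$ so that $R=\sqrt{W(t)}/t$ is large, and abbreviate $W(t)$ to $W$. Since $t\le1/R$ and $W\le\Gamma t$, we may assume $R>1$ and $0<W<1$. Start from $X_0=\operatorname{diag}(1,-1,0)$.

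Given $X_j\in\mathcal X$ with unit null vector $z_0$, choose a unit vector $z\perp z_0$ with

$$z^\top X_jz=-\ell_j/R,\qquad\ell_j=\|X_jz\|.$$

Such a vector exists because $z^\top X_jz/\|X_jz\|$ takes the values $1$ and $-1$ at the eigenvectors. Put

$$u_j=\sqrt{1-W}\,z_0+\sqrt W\,z,\qquad f=X_ju_j.$$

Then $\|f\|=\sqrt W\,\ell_j$ and $u_j^\top f=-t\|f\|$. Thus $\cos\angle(u_j,f)=t$, and the weight used at this step is indeed $W$.

Let $c_j$ be the scale (2.3) for $(u_j,f)$, so that $X_{j+1}=X_j-U_W(u_j,f)$. Since $f\perp z_0$, we have $c_j^\top z_0=1-W$. By Lemma 5(b), the construction can be continued, and

$$\Pi(X_j)=(1-W)^{2j}.$$

Let $T_j=\operatorname{tr}X_j$. Taking traces in (2.2) gives

$$T_{j+1}-T_j=(1-W)t\|f\|+\frac{W\|f\|}{t}\ge WR\,\ell_j. \tag{5.1}$$

In particular, $T_j$ increases from $T_0=0$. Lemma 5(a) gives

$$\ell_j\,(\ell_j+T_j/R)=\Pi(X_j). \tag{5.2}$$

Take $N=\lfloor1/(2W)\rfloor+1$. For $j<N$, Bernoulli's inequality gives $1/4\le\Pi(X_j)\le1$. If $T_N\le R$, then (5.2) shows first that $\ell_j\le1$ and then that $\ell_j\ge1/8$, for all $j<N$. By (5.1), it follows that $T_N\ge NWR/8\ge R/16$. In every case, therefore,

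$$\|X_N\|\ge T_N\ge R/16.$$

Since $\|X_0\|=1$ and $R$ can be taken arbitrarily large, the proof is complete. □

**Remark 5.** For $W(t)=t^a$ with $a>0$, local convergence holds for all $F$ satisfying (A1)–(A4) if and only if $a\ge2$. The case $a=2$ is Bofill's update [1]. For $1\le a<2$, the update satisfies $\|U_W(s,r)\|\le4\|r\|/\|s\|$, so the small denominator of SR1 has been removed. The method can nevertheless break down, through the accumulation of many small corrections.

## §6. Concluding Remarks

For symmetric rank-two secant methods, the angle between the scale and the step need not approach zero. It is enough that it be uniformly smaller than the complement of the angle between the scale and the residual, in the sense that $\sin\theta\le\beta\cos\varphi$ with $\beta<1$. Over the class (A1)–(A4), and with PSB steps allowed, no shape with $0<\theta<\pi/2$ and $\theta+\varphi\ge\pi/2$ can be admitted.

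The counterexamples of Theorem 3 are saddle points in six variables. We do not claim that the criterion is necessary for minimizers alone, or in lower dimensions. The radius $\delta$ in the proof of Theorem 2 contains the factor $(2n)^{-1/p}$ and is very small. It would be useful to know the largest exponent $p$ for which $S_p$ is nonincreasing under (3.1).
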